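# An exact equivalence between price uncertainty and transaction costs for long-only investors with constant relative risk aversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** An investor with constant relative risk aversion $\gamma$ trades one risky asset without costs, borrowing or short sales. She knows only that its price is an adapted process between $(1-\lambda)S$ and $S$, where $S$ is a reference price that she does not observe. We give conditions under which her maximal worst-case utility equals the maximal utility of an investor who observes $S$ and pays proportional transaction costs $\lambda$. For $\gamma\le1$ this holds for every $\lambda$, under mild integrability, whenever the returns of $S$ can be forecast only through public information. For arbitrary $\gamma$ it holds in the Black–Scholes model for every $\lambda$, and in bounded, nondegenerate stochastic volatility models with observed factors for small $\lambda$. When the Merton weight lies in $(0,1)$, we obtain a saddle point for Merton's problem over a causal $\infty$-Wasserstein ball of any radius. The equality can fail for each $\gamma>1$ if $S$ jumps, and it can fail under borrowing.

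## 1 Introduction

Chau and Rásonyi [8] describe model uncertainty by a family of price processes $S^\theta$, $\theta\in\Theta$, on one probability space, and prove that robust utility maximizers exist. Their setting differs in two ways from the usual one with a family of priors. Trading is subject to transaction costs, which supply compactness. Strategies are open loop: they depend on the driving noise and not on the realized price.

This paper removes both features and shows that transaction costs then reappear as a consequence of the uncertainty. We take all adapted processes $S^\theta$ between $(1-\lambda)S$ and $S$. Trading at $S^\theta$ is free, and a strategy $H$ may use only past values of $S^\theta$ and public information. For long-only investors with constant relative risk aversion $\gamma$, we prove

$$\sup_H\inf_\theta EU(X_T(\theta,H))=\min_\theta\sup_H EU(X_T(\theta,H))=u^\lambda ,\tag{1}$$

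where $u^\lambda$ is the value of the single market with bid price $(1-\lambda)S$ and ask price $S$. Subject to the integrability in Assumption 2.3, this covers:

- Lévy models and general, possibly non-Markovian, models with observed factors, for $\gamma\le1$ and every $\lambda$;
- mean-reverting log-prices with additive noise, for $\gamma=1$ and every $\lambda$;
- the Black–Scholes model, for every $\gamma$ and $\lambda$;
- bounded, nondegenerate Itô models with observed factors, for every $\gamma$ and small $\lambda$.

Exact solutions of nondominated problems in continuous time are known when the uncertainty concerns drift, volatility or jump characteristics, see [5], [16], and [1] for duality. Our family places no bounds on characteristics and contains non-semimartingales. When $\log S$ has independent increments and there is no public information, it corresponds to a causal Wasserstein ball for the uniform distance between log-prices. Wasserstein uncertainty has been studied in one period in [17], and through small-radius expansions in [3], [14]; see also [2]. We know of no earlier solution of a continuous-time utility maximization problem over such a ball at a fixed radius.

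The closest results concern shadow prices. It is known that $u^\lambda$ is the smallest value of a fully informed investor among frictionless markets in the spread, see [15], [4], and [21] for the interpretation as a game. This gives "$\le$" in (1). Transaction costs are converted into uncertainty on an enlarged space in [6], where strategies again see the original market. Static analogies between ambiguity and costs appear in [12], [18].

Our contribution is the reverse inequality. An investor who sees only $S^\theta$ cannot compute the optimal strategy for the market with costs. Nature can hide information by quoting one price in several states, and Example 4.2 shows that this can make (1) false.

The argument has three parts. First, we study the marginal price of a share in the market with costs. If its elasticity with respect to $S$ lies in $[0,1]$, then the buy and sell rules of that market can be applied to $S^\theta$ without loss. Second, we establish this bound in each of the four cases. Third, we pass to continuous time by a Komlós argument for the dual variables and, in the Black–Scholes model, by pathwise compactness of the strategies.

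Section 2 sets up the model. Section 3 treats finitely many trading dates, and Section 4 proves (1). Section 5 constructs a saddle point in the Black–Scholes model. It also gives a long-run version, for small $\lambda$, that allows leverage and anticipating perturbations. Section 6 concludes, and Section 7 contains an auxiliary lemma.

## 2 The market model

Let $(\Omega,\mathcal F,(\mathcal F_t)_{t\in[0,T]},P)$ satisfy the usual conditions. A subfiltration $(\mathcal G_t)$ represents public information. The riskless asset has price 1. The reference price is $S=e^Y$, where $Y$ is adapted and càdlàg and $Y_0$ is bounded.

Fix $\lambda\in(0,1)$ and put $\varepsilon=-\log(1-\lambda)$. Let $S^\theta$, $\theta\in\Theta$, be the family of all adapted càdlàg processes with

$$(1-\lambda)S_t\le S^\theta_t\le S_t,\qquad t\in[0,T].\tag{2}$$

The endowment consists of $x>0$ units of cash and $x'\ge0$ shares. For $\gamma>0$ put $q=1-\gamma$ and $U(w)=w^q/q$, with $U=\log$ if $q=0$. An expectation is $-\infty$ if the negative part is not integrable.

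**Definition 2.1.** A *portfolio* is a pair $(c,h)$ of adapted, right-continuous processes of finite variation with $(c_{0-},h_{0-})=(x,x')$. It is *long-only* if $c,h\ge0$. It is *self-financing for $S^\theta$* if $dc=-S^\theta dh$. It is *self-financing with costs* if
$$dc=-S\,dh^\uparrow+(1-\lambda)S\,dh^\downarrow,\qquad dh=dh^\uparrow-dh^\downarrow,$$
for nondecreasing $h^\uparrow,h^\downarrow$.

Set
$$u^\theta=\sup EU(c_T+h_TS^\theta_T),\qquad u^\lambda=\sup EU\big(c_T+(1-\lambda)h_TS_T\big),$$
where the suprema run over long-only portfolios that are self-financing in the respective sense. Both values refer to fully informed investors.

Let $(\mathcal D_t)$ be the right-continuous canonical filtration on the space of positive càdlàg paths $\mathbf s$.

**Definition 2.2.** A *strategy* is a map $H_t(\omega,\mathbf s)$ that is $\mathcal G_t\otimes\mathcal D_t$-measurable for each $t$, and right-continuous and of finite variation in $t$, with $H_{0-}=x'$. Its cash account is $c_t=x-\int_{[0,t]}\mathbf s\,dH$. We write $H\in\mathcal A$ if $c,H\ge0$.

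Let $X_t(\theta,H)$ be $c_t+H_t\mathbf s_t$ evaluated at $\mathbf s=S^\theta$. The robust problem is

$$u=\sup_{H\in\mathcal A}\inf_{\theta\in\Theta}EU(X_T(\theta,H)).\tag{3}$$

**Assumption 2.3.** For $s<t$ there is a random continuous map $\Phi_{s,t}:\mathbb R\to\mathbb R$ with $Y_t=\Phi_{s,t}(Y_s)$ such that $\sigma(\Phi_{s,t})\vee\mathcal G_t$ is conditionally independent of $\mathcal F_s$ given $\mathcal G_s$. Moreover $u^\lambda<\infty$, and if $\gamma=1$ then each $Y_t$ is integrable.

We call the model *homogeneous* if one can take $\Phi_{s,t}(y)=y+Y_t-Y_s$. Future returns can then be forecast only through public information.

**Assumption 2.4.** One of the following holds.

(a) $\gamma\le1$ and the model is homogeneous.

(b) $\gamma=1$ and the maps $\Phi_{s,t}$ are nondecreasing and 1-Lipschitz.

(c) The model is homogeneous, $(\mathcal G_t)$ is trivial, and the increments of $Y$ have log-concave densities.

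(d) $dY=b\,dt+a\cdot dB+\sigma\,dW$, where $(B,W)$ is an $(\mathcal F_t)$-Brownian motion and $B$ generates $(\mathcal G_t)$. The coefficients are bounded and $(\mathcal G_t)$-predictable, and $\sigma\ge\sigma_0>0$. Finally $\lambda\le\lambda_0$, where the constant $\lambda_0>0$ is found in Lemma 3.2 and depends only on $\gamma$, $T$ and the bounds on the coefficients.

**Example 2.5.** Exponential Lévy models are homogeneous with trivial $(\mathcal G_t)$. The Itô models in (d) are homogeneous even without bounds on the coefficients. This includes the Heston model and rough volatility models when the noise driving the volatility is observed. Adding a drift $\beta(Y_t)dt$, with $\beta$ Lipschitz and nonincreasing, to a homogeneous model gives maps as in (b).

**Remark 2.6.** Let the model be homogeneous with trivial $(\mathcal G_t)$. Consider the laws of all $Y'$ that admit a causal coupling, in the sense of [14], with the mid log-price $Y-\varepsilon/2$ at uniform distance at most $\varepsilon/2$. They form the causal $\infty$-Wasserstein ball of radius $\varepsilon/2$.

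Under such a coupling, the increments of $Y$ are independent of the joint past. Hence $e^{Y'}$ is one of the $S^\theta$ on the coupling space. The strategies constructed below depend only on the law of $Y$, so their guarantees hold on all these spaces at once. Theorems 4.1 and 5.1 therefore also solve the multiple-prior problem over this ball, on càdlàg and on continuous paths respectively.

## 3 Trading at finitely many dates

Let $N=2^n$ and $t_k=kT/N$. Write $Y_k,\mathcal F_k,\mathcal G_k$ for the values at $t_k$, and $\Phi_{k+1}=\Phi_{t_k,t_{k+1}}$. A *position* is a pair $(c,h)\in\mathbb R_+^2\setminus\{0\}$. Its *ratio* is $\kappa=\log(h/c)\in[-\infty,\infty]$.

Using regular conditional distributions, define
$$v_N(y,c,h)=U(c+e^{y-\varepsilon}h),\qquad \bar v_k(y,c,h)=E[v_{k+1}(\Phi_{k+1}(y),c,h)\mid\mathcal G_k].$$
Let $v_k(y,c,h)$ be the maximum of $\bar v_k(y,\cdot)$ over the positions reachable from $(c,h)$ by buying at $e^y$ or selling at $e^{y-\varepsilon}$. For every $\mathcal F_k$-measurable position, Assumption 2.3 gives

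$$E[v_{k+1}(Y_{k+1},c,h)\mid\mathcal F_k]=\bar v_k(Y_k,c,h).\tag{4}$$

The first lemma collects standard facts, compare [9], [20].

**Lemma 3.1.** *For $c,h>0$, the functions $v_k,\bar v_k$ are finite, and concave and continuously differentiable in $(c,h)$ with positive partial derivatives. The log marginal price*
$$\ell_k(y,\kappa)=\log(\partial_h\bar v_k/\partial_c\bar v_k)$$
*depends on the position only through $\kappa$, and is continuous and nonincreasing in $\kappa$. Put*
$$\underline\kappa_k(p)=\sup\{\kappa:\ell_k(p,\kappa)>p\},\qquad \overline\kappa_k(p)=\inf\{\kappa:\ell_k(p+\varepsilon,\kappa)<p\}.$$
*The maximum defining $v_k$ is attained by moving $\kappa$ to the nearest point of $[\underline\kappa_k(y),\overline\kappa_k(y-\varepsilon)]$. The log marginal price of $v_k$ is*
$$\tilde\ell_k=(y-\varepsilon)\vee(\ell_k\wedge y).$$
*This policy is optimal among long-only portfolios that trade with costs on the grid. Its value is $u_n=Ev_0(Y_0,x,x')$.*

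*Proof.* We use backward induction and first check finiteness.

If $\gamma>1$, then $U(c)\le\bar v_k<0$.

If $\gamma=1$, then $v_k$ is Lipschitz in $y$ with a deterministic constant, since the maximization raises that constant by at most 1. Also $0\le v_k(y,1,1)-\bar v_k(y,1,1)\le\log(1+e^{|y|})$. Thus $v_k(Y_k,1,1)$ is integrable for every $k$.

If $\gamma<1$, invest half the cash at time 0, hold until $t_{k+1}$, and then follow the maximizers. Since $u^\lambda<\infty$, (4) shows that $\bar v_k$ is finite at one interior point. It depends on $(y,h)$ only through $he^y$, so scaling and monotonicity make it finite everywhere.

Both steps of the recursion preserve concavity and the positive homogeneity of $U^{-1}\circ v$. A finite expectation of differentiable concave functions is differentiable, and its boundary values are limits of interior values by monotone convergence. This gives the properties of $\ell_k$. The description of the maximizer is then the first-order condition.

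In the buying region $v_k$ is a function of $c+e^yh$. In the selling region it is a function of $c+e^{y-\varepsilon}h$. Elsewhere it equals $\bar v_k$. This yields the formula for $\tilde\ell_k$ and, by homogeneity, continuity of the derivatives.

Finally, by (4), $v_k$ evaluated at the position before the $k$-th trade is a supermartingale for every portfolio. It is a martingale for the stated policy. ∎

The next lemma is the central estimate. Write $\Lambda(z)=e^z/(1+e^z)$ and $\varphi(z)=\log(1+e^z)$. In case (d), $n$ is taken sufficiently large from now on.

**Lemma 3.2.** *Under Assumptions 2.3 and 2.4, for $k<N$ and $d\ge0$,*

$$\ell_k(y,\kappa)\le\ell_k(y+d,\kappa)\le\ell_k(y,\kappa)+d.\tag{5}$$

*Proof.* Property (5) holds for $\tilde\ell_N=y-\varepsilon$, and it passes from $\ell_k$ to $\tilde\ell_k$. We assume it for $\tilde\ell_i$, $i>k$, and prove it for $\ell_k$. Expectations are conditional on $\mathcal G_k$.

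*Case (b).* Here $c\,\partial_cv+h\,\partial_hv=1$, so $h\,\partial_h\bar v_k=\Lambda(\kappa+\ell_k)$. Therefore
$$\Lambda(\kappa+\ell_k(y,\kappa))=E\,G(y),\qquad G(y)=\Lambda\big(\kappa+\tilde\ell_{k+1}(\Phi_{k+1}(y),\kappa)\big).$$
We have $G(y)\le G(y+d)\le T_d(G(y))$, where
$$T_d(g)=\Lambda(\Lambda^{-1}(g)+d)=\frac{e^dg}{1+(e^d-1)g}.$$
Since $T_d$ is concave, Jensen's inequality gives (5).

In the other cases the model is homogeneous, and we can write
$$v_k=U\big(c\,e^{f_k(y+\kappa)}\big),\qquad \bar v_k=U\big(c\,e^{\bar f_k(y+\kappa)}\big).$$
With $\xi=Y_{k+1}-Y_k$,

$$\bar f_k(z)=\tfrac1q\log E\,e^{qf_{k+1}(z+\xi)},\tag{6}$$

read as $Ef_{k+1}(z+\xi)$ if $q=0$. Put $\psi_k=\Lambda^{-1}\circ\bar f_k'$. Then $\ell_k(y,\kappa)=\psi_k(y+\kappa)-\kappa$.

As $\ell_k$ is nonincreasing in $\kappa$, the function $\psi_k(z)-z$ is nonincreasing. This is the second inequality in (5). The first says that $\bar f_k$ is convex. By the induction hypothesis, $f_i$ is convex for $i>k$.

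*Case (a).* For $q>0$, convexity follows from (6) by Hölder's inequality. For $q=0$ it is immediate.

*Case (c).* We may assume $q<0$. Then $e^{qf_{k+1}}$ is a deterministic log-concave function. Convolution with a log-concave density preserves log-concavity [19], so $\bar f_k$ is convex.

*Case (d).* Again assume $q<0$, and take $\varepsilon\le1$. Given $\mathcal G_T$, the increments of $Y$ are nondegenerate Gaussian variables, so $\bar f_k$ is smooth. It suffices to show $\bar f_k''(z)\ge0$ for each fixed $z$.

For $i>k$ put $D_i(r)=\Lambda^{-1}(f_i'(r))-r$. This function is nonincreasing and 1-Lipschitz, takes values in $[-\varepsilon,0]$, and satisfies
$$f_i''=f_i'(1-f_i')(1+D_i').$$
It is constant on each of the two open trading regions, and $D_N$ is constant.

Let $\delta=2^{-m}T$ with $m\le n$, and let $t_j=(t_k+\delta)\wedge T$. Put $z_i=z+Y_i-Y_k$. Let $\iota$ be the first $i>k$ at which $z_i$ lies in an open trading region, capped at $j$. Since $f_i\ge\bar f_i$, with equality at $z_i$ for $k<i<\iota$, optional stopping gives
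$$\bar f_k(z+d)\ge\tfrac1q\log E\,e^{qf_\iota(z_\iota+d)},\qquad d\in\mathbb R,$$
with equality at $d=0$.

The function $f'_\iota$ is Lipschitz and a.s. differentiable at $z_\iota$. We may therefore compare second derivatives at $d=0$:

$$\bar f_k''(z)\ge E^*\big[G(1-G)(1+D_\iota'(z_\iota))\big]+q\operatorname{Var}^*(G).\tag{7}$$

Here $G=f_\iota'(z_\iota)$, and $P^*$ has density $\exp\big(q[f_\iota(z_\iota)-\bar f_k(z)]\big)$.

Let $R=\varepsilon+\sup_{t_k\le t\le t_j}|Y_t-Y_{t_k}|$, and let $\bar\mu\ge0$ bound the rate of return of $S$. Immediate liquidation gives $f_i\ge\varphi-\varepsilon$. Expected long-only wealth grows at rate at most $\bar\mu$, so Jensen's inequality gives $\bar f_k\le\varphi+\bar\mu T$. Hence the density of $P^*$ is at most $e^{\gamma(R+\bar\mu T)}$.

Next, $|\Lambda^{-1}(G)-z|\le R$ and $|(\log\Lambda')'|\le1$. Thus
$$e^{-R}\le\frac{G(1-G)}{\Lambda'(z)}\le e^R,\qquad |G-\Lambda(z)|\le\Lambda'(z)(e^R-1).$$

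Finally, $D_\iota'(z_\iota)=0$ unless $\iota=j<N$. If $j<N$, then given $\mathcal G_j$ the variable $z_j$ has a density bounded by $1/(\sigma_0\sqrt\delta)$. Since $|D_j'|\le1$ and $\int|D_j'|\le\varepsilon$,
$$E|D_j'(z_j)|^2\le\varepsilon/(\sigma_0\sqrt\delta).$$

Insert these bounds in (7) and apply the Cauchy–Schwarz inequality:
$$\frac{\bar f_k''(z)}{\Lambda'(z)}\ge E^*\Big[e^{-R}-e^R|D_\iota'(z_\iota)|-\gamma(e^R-1)^2\Big]\ge1-C(\sqrt\delta+\varepsilon)-C\Big(\frac{\varepsilon}{\sqrt\delta}\Big)^{1/2}.$$
The constant $C$ depends only on $\gamma$, $T$ and the bounds on the coefficients. Choose first $\delta$ and then $\lambda_0$ so small that the right side is positive for $\lambda\le\lambda_0$. ∎

By (5), $\underline\kappa_k(p)\le\overline\kappa_k(p)$. We define $H^n\in\mathcal A$ by the following rule.

> At time $t_k$, $k<N$, observe the log-price $p$ and move the ratio to the nearest point of $[\underline\kappa_k(p),\overline\kappa_k(p)]$.

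This is the policy of Lemma 3.1 with the observed price in place of both the ask and the bid. It does not use $S$.

**Theorem 3.3.** *Under Assumptions 2.3 and 2.4, $EU(X_T(\theta,H^n))\ge u_n$ for every $\theta\in\Theta$.*

*Proof.* Fix $k<N$ and drop it from the notation. Let $y=Y_k$ and $p=\log S^\theta_{t_k}$, so that $p\le y\le p+\varepsilon$. Suppose the rule moves $(c,h)$ to $(c',h')$, with ratio $\kappa'$. We claim that

$$\bar v(y,c',h')\ge v(y,c,h).\tag{8}$$

Extend $\ell$ and $\tilde\ell$ to $\kappa=\pm\infty$ by monotone limits. Property (5) persists. Put $m=\exp\tilde\ell(y,\kappa')$, a price in $[e^{y-\varepsilon},e^y]$.

First, $(c',h')$ maximizes $\bar v(y,\cdot)$ among the positions worth at most $c'+mh'$ at the price $m$. To see this, use the second inequality in (5).

- If $\kappa'<\infty$, then $\ell(p,\kappa')\le p$, hence $\ell(y,\kappa')\le y$.
- If $\kappa'>-\infty$, then $\ell(p+\varepsilon,\kappa')\ge p$, hence $\ell(y,\kappa')\ge y-\varepsilon$.

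So the marginal price at $(c',h')$ can exceed $m$ only if $c'=0$, and can be below $m$ only if $h'=0$. These are the first-order conditions for the asserted maximum.

Second, $(h'-h)(m-e^p)\ge0$. Here we use the first inequality in (5).

- After a purchase, $\ell(y,\kappa')\ge\ell(p,\kappa')\ge p$.
- After a sale, $\ell(y,\kappa')\le\ell(p+\varepsilon,\kappa')\le p$.

These comparisons with $p$ hold for $\tilde\ell(y,\kappa')$ as well, because $p\in[y-\varepsilon,y]$.

Now let $(c'',h'')$ be reachable from $(c,h)$ with costs. Since $m$ lies in the spread,
$$c''+mh''\le c+mh\le c+mh+(h'-h)(m-e^p)=c'+mh'.$$
Hence $\bar v(y,c'',h'')\le\bar v(y,c',h')$, which proves (8).

By (4) and (8), the expectation of $v_k(Y_k,\cdot)$ at the position held before the $k$-th trade is nondecreasing in $k$. These variables have constant sign if $\gamma\ne1$ and are integrable if $\gamma=1$. The first expectation is $u_n$. The last is at most $EU(X_T(\theta,H^n))$, by (2). ∎

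## 4 Continuous trading

**Theorem 4.1.** *Under Assumptions 2.3 and 2.4,*
$$u=\min_{\theta\in\Theta}u^\theta=u^\lambda .$$
*In particular (1) holds, and $(H^n)$ is a maximizing sequence for (3).*

*Proof.* The values $u_n$ increase to a limit $u_\infty\le u^\lambda$. By Theorem 3.3, $u_\infty\le u\le\inf_\theta u^\theta$. It remains to show that $u^\lambda\le u_\infty$ and that $u^{\theta^*}\le u_\infty$ for some $\theta^*$. We follow the idea of [15], [4].

*Dual variables on a grid.* Let $X^n$ be the optimal liquidation value from Lemma 3.1. Put $Z^0_N=U'(X^n)$ and $Z^1_N=(1-\lambda)S_TZ^0_N$. Working backwards, put $A^i_k=E[Z^i_{k+1}\mid\mathcal F_k]$ and
$$Z^0_k=\max\{A^0_k,\ A^1_k/S_{t_k}\},\qquad Z^1_k=\max\{A^1_k,\ (1-\lambda)S_{t_k}A^0_k\}.$$
Then

$$(1-\lambda)SZ^0\le Z^1\le SZ^0.\tag{9}$$

Consider the portfolio that converts all its cash when $A_k^1>S_{t_k}A_k^0$, and all its shares when $A_k^1<(1-\lambda)S_{t_k}A_k^0$. Its liquidation value $X'$ satisfies

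$$E[xZ^0_0+x'Z^1_0]=E[U'(X^n)X']\le E[U'(X^n)X^n].\tag{10}$$

The inequality is the first-order condition at $X^n$. It follows by monotone convergence, since the difference quotients with step at most $1/2$ dominate $2(U(X^n/2)-U(X^n))$.

The right side of (10) is bounded in $n$. Thus $Z^0,Z^1$ are supermartingales, bounded in $L^1$ uniformly in $n$. With $V$ the convex conjugate of $U$, (10) gives

$$EV(Z^0_N)+E[xZ^0_0+x'Z^1_0]\le u_n.\tag{11}$$

We also have $\sup_nX^n<\infty$ a.s. Indeed, for each $\omega$ there is a step function between $Y-\varepsilon$ and $Y$. Valued at the corresponding price, long-only wealth does not increase through trades. At each of the finitely many jumps it increases by at most a fixed factor. Hence $\inf_nU'(X^n)>0$ a.s.

*Passage to the limit.* By [11, Lemma A1.1] and a diagonal argument, forward convex combinations of the pairs $(Z^0,Z^1)$ converge a.s. at all grid times. By Fatou's lemma the limits are supermartingales.

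Taking right limits on $[0,T)$ gives càdlàg supermartingales, again denoted $Z^0,Z^1$, and does not increase the initial values. They satisfy (9). Since $Z^0_T>0$, the paths of $Z^0$ are bounded away from zero. As $V$ is convex and $V^-$ grows sublinearly, (11) yields
$$EV(Z^0_T)+E[xZ^0_0+x'Z^1_0]\le u_\infty .$$

Put $S^{\theta^*}=Z^1/Z^0$. Let $(c,h)$ be long-only and self-financing, either with costs or for $S^{\theta^*}$. Then
$$d(cZ^0+hZ^1)=c_-dZ^0+h_-dZ^1+(Z^0dc+Z^1dh),$$
and the last bracket is nonpositive. So $cZ^0+hZ^1$ is a nonnegative local supermartingale, hence a supermartingale. In either market the terminal wealth $X$ satisfies
$$EU(X)\le EV(Z^0_T)+E[Z^0_TX]\le u_\infty .\qquad∎$$

**Example 4.2.** Neither the restriction $\gamma\le1$ in (a) nor the ban on borrowing can be dropped, however small $\lambda$ is.

Let $(\mathcal G_t)$ be trivial and let $S$ generate $(\mathcal F_t)$. On $[0,T)$ let $S=S_0\in\{s_1,s_2\}$, where $(1-\lambda)s_2\le s_1<s_2$. Let $(1-\lambda)S_T=S_0R$, with $R$ independent of $S_0$. This model is homogeneous. For the endowment $(x,1)$, put
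$$m(s)=\frac{E[U'(x+sR)\,sR]}{E[U'(x+sR)]}.$$

Suppose that $m(s_1)-s_1$ and $m(s_2)-s_1$ have opposite signs, and that $m(s_i)>s_i$ for one $i$. Choose the law of $S_0$ so that
$$E[U'(x+S_0R)(S_0R-s_1)]=0.$$
Take $S^\theta=s_1$ on $[0,T)$ and $S^\theta_T=S_0R$. This price reveals nothing before $T$, so not trading is optimal. The investor who sees $S$ and pays costs does strictly better by buying in state $s_i$. Thus $u<u^\lambda$.

Multiplying $R$ by a constant rescales the argument of $m$. Any given point can therefore be turned into a fixed point $\bar s$ of $m$. We use this twice.

(i) Let $\gamma>1$ and $x=1$, and let $R$ be uniform on $\{r,1\}$. For $r=0$ we have $m(s)=s/(1+(1+s)^\gamma)$, which tends to 0 at infinity. So $m'$ is negative somewhere, and this persists for small $r>0$. Rescale so that this happens at $\bar s$. Then $s_1=\bar s-\eta^2$ and $s_2=\bar s+\eta$ work for small $\eta>0$.

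(ii) Let $\gamma=1$, allow borrowing, and take $x=-1$. Let $R$ be uniform on $\{1,2\}$. Then $m(s)/s=(4s-3)/(3s-2)$ is strictly increasing. Rescale at a large $s$, so that the endowment is solvent. Any $s_1<\bar s<s_2$ close enough to $\bar s$ work.

## 5 The robust Black–Scholes model

In this section $dS=S(\mu\,dt+\sigma\,dW)$, with constants $\mu$, $\sigma>0$, $S_0>0$ and an $(\mathcal F_t)$-Brownian motion $W$. There is no public information, and $x'=0$. Let $\Theta^c\subset\Theta$ index the continuous processes. Strategies need only be defined on continuous paths.

**Theorem 5.1.** *Let $0<\mu<\gamma\sigma^2$, and let $T>0$ and $\lambda\in(0,1)$ be arbitrary. There are a long-only strategy $H^*$ and a model $\theta^*\in\Theta^c$ with an equivalent martingale measure such that*
$$EU\Big(x+\int_0^Th\,dS^{\theta^*}\Big)\le u^\lambda\le EU(X_T(\theta,H^*)).$$
*This holds for every $\theta\in\Theta^c$ and every $(\mathcal F_t)$-predictable integrand $h$ with nonnegative wealth, including those that borrow or sell short. Moreover, $u^\lambda$ is unchanged if the long-only constraint is replaced by nonnegativity of the liquidation value.*

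*Proof.* If $\mu T\le\varepsilon$, take $H^*=0$ and the martingale $S^{\theta^*}_t=e^{-\mu t}S_t$. From now on assume $\mu T>\varepsilon$. Let $\tau=T2^{-n}$, with $n$ large.

In the notation of Lemma 3.2, $H^n$ keeps $p+\kappa$ in the deterministic interval $[\alpha_k,\beta_k]$, where
$$\alpha_k=\sup\{z:\psi_k(z)>z\},\qquad\beta_k=\inf\{z:\psi_k(z+\varepsilon)<z\}.$$

*Step 1: the boundaries.* We show that there are $K,\rho>0$, independent of $n$, such that $\alpha_k$ and $\beta_k$ are nonincreasing in $k$ and

$$\alpha_k\le K,\qquad\beta_k\ge-K,\qquad\beta_k\ge\alpha_k+\rho\varepsilon.\tag{12}$$

Given $f$, let $\nu_z$ be the law of $z+\xi$ reweighted by $e^{qf}$. These laws increase with $z$ in likelihood ratio order. The images of $\hat f$ and $f$ under (6) differ by $\frac1q\log\nu_z(e^{q(\hat f-f)})$, or by $\nu_z(\hat f-f)$ if $q=0$. This is nondecreasing in $z$ whenever $\hat f-f$ is. So (6) preserves the order of derivatives, as does the passage from $\bar f_k$ to $f_k$.

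Now $f_N'(z)=\Lambda(z-\varepsilon)\le f_k'(z)\le\Lambda(z)$. By induction $\psi_k\ge\psi_{k+1}$, which gives the monotonicity of the boundaries. We also get $\psi^0(z-\varepsilon)\le\psi_k(z)\le\psi^0(z)$, where $\psi^0$ corresponds to $f=\varphi$. For fixed $z$,
$$\psi^0(z)-z=\log\frac{E[(1+e^{z+\xi})^{-\gamma}e^\xi]}{E[(1+e^{z+\xi})^{-\gamma}]}=\tau\big(\mu-\gamma\sigma^2\Lambda(z)\big)+o(\tau).$$
The first two bounds in (12) follow for any $K$ with $\Lambda(-K)<\mu/(\gamma\sigma^2)<\Lambda(K)$.

For the third bound, let $g=f_{k+1}'$ and suppose $r\,g(1-g)\le g'\le g(1-g)$ with $0<r\le1$. Take $\nu_z$ with $f=f_{k+1}$, and put $J=\nu_z(g')$. The potential of $\nu_z$ has second derivative at least $1/(\sigma^2\tau)-1/4\ge1/(2\sigma^2\tau)$. The Brascamp–Lieb inequality [7] gives
$$\operatorname{Var}_{\nu_z}(g)\le2\sigma^2\tau\,\nu_z(g'^2)\le\sigma^2\tau J/2.$$
For $\bar g=\bar f_k'$ we obtain
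$$\bar g'=J+q\operatorname{Var}_{\nu_z}(g)\ge J(1-\gamma\sigma^2\tau/2),$$
$$\bar g(1-\bar g)=\nu_z(g(1-g))+\operatorname{Var}_{\nu_z}(g)\le\frac Jr(1+\sigma^2\tau/2).$$
Thus each period multiplies the lower bound $r$ by $(1-\gamma\sigma^2\tau/2)/(1+\sigma^2\tau/2)$, and the passage to $f_k$ preserves it. Starting from $r=1$, we find $\psi_k'\ge\rho:=e^{-(1+\gamma)\sigma^2T}$ for large $n$. If $\alpha_k$ is finite, then $\psi_k(\alpha_k+\varepsilon)\ge\alpha_k+\rho\varepsilon$. This completes the proof of (12).

*Step 2: moments.* Fix $\theta$. Let $\kappa_k$ be the ratio of $H^n$ after the $k$-th trade, and put
$$\eta_{k+1}=f_{k+1}(Y_{k+1}+\kappa_k)-\bar f_k(Y_k+\kappa_k),$$
with $\eta_{k+1}=0$ if $\kappa_k=-\infty$. By (6) and (8),

$$X_T(\theta,H^n)\ge\tilde X^n:=U^{-1}(u_n)\,e^{\eta_1+\dots+\eta_N},\qquad EU(\tilde X^n)=u_n.\tag{13}$$

Given $\mathcal F_k$, the variable $\eta_{k+1}$ is a 1-Lipschitz function of a Gaussian variable with variance $\sigma^2\tau$. It satisfies $E[U(e^{\eta_{k+1}})\mid\mathcal F_k]=U(1)$. Gaussian concentration bounds its conditional mean by $|q|\sigma^2\tau/2$ in absolute value, and then gives
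$$E[e^{r\eta_{k+1}}\mid\mathcal F_k]\le e^{C_r\tau},\qquad r\in\mathbb R.$$
Hence every positive or negative moment of $\tilde X^n$ is bounded in $n$. The same holds for the optimizer with costs $X^n$, for which the analogue of (13) is an equality.

It follows that $\alpha_0$ is bounded below for large $n$. Otherwise $\alpha_0\to-\infty$ along a subsequence. The optimizer with costs has $\kappa_k\le\alpha_0+\sup_t|Y_t|$. By (12), on each path it eventually makes no sales, and its purchases tend to zero. Then $X^n\to x$ and $u_n\to U(x)$. But a small buy-and-hold position beats $U(x)$, because $\mu T>\varepsilon$.

*Step 3: the model $\theta^*$.* By Step 2 and (12), the optimizer with costs holds positive amounts of both assets after every trade. Along it, $cZ^0+hZ^1$ is a supermartingale. By (10), its terminal expectation is at least its initial one. So both grid processes $Z^0,Z^1$ are martingales.

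Their terminal values are functionals of $W$ and, by Step 2, are bounded in $L^2$ uniformly in $n$. The limits in the proof of Theorem 4.1 are therefore Brownian martingales, hence continuous. Thus $\theta^*\in\Theta^c$, and $Z^0_T/Z^0_0$ is the density of an equivalent martingale measure for $S^{\theta^*}$.

The last estimate in that proof now needs only nonnegative wealth, or nonnegative liquidation value. This proves the first inequality and the final assertion.

*Step 4: the strategy $H^*$.* For a continuous log-price path $p$, let $\kappa^n_t(p)$ be the ratio of $H^n$. By (12), the sequence
$$\chi_k=\max\{\alpha_k,\,-K-\rho\varepsilon\}+\rho\varepsilon/2$$
is monotone and bounded uniformly in $n$. It lies in $[\alpha_k,\beta_k]$, at distance at least $\rho\varepsilon/2$ from both ends.

Choose a smooth $\tilde p$ within $\rho\varepsilon/2$ of $p$, and apply Lemma 7.1 with the competitor $\chi_k-\tilde p(t_k)$. Since $\alpha_0$ is bounded, $\kappa^n(p)$ and its total variation are bounded in $n$.

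The nearest-point rule also gives
$$|\kappa^n_t(p)-\kappa^n_t(p')|\le\sup_{s\le t}|p_s-p'_s|.$$
Apply Helly's selection theorem on a countable dense set of paths. We obtain one subsequence along which $\kappa^n_t(p)$ converges for all $t$ and all $p$.

For a step function $\kappa$ and a continuous log-price $p'$, the self-financing portfolio with ratio $\kappa$ has log-wealth
$$L_t(\kappa,p')=\log x+\varphi(p'_t+\kappa_t)-\varphi(p'_0+\kappa_0)-\sum_{0<s\le t}\big[\varphi(p'_s+\kappa_s)-\varphi(p'_s+\kappa_{s-})\big].$$
This is Lipschitz in $p'$ with constant $2+\mathrm{TV}(\kappa)/4$. For smooth $p'$ it equals $\log x+\int_0^t\Lambda(p'+\kappa)\,dp'$. Hence $L_t(\kappa^n(p),p')$ converges for smooth $p'$, and then also for $p'=p$.

So the holdings of $H^n$ converge pointwise on every path. Their variations are bounded, because $\mathrm{TV}(\log c)\le\mathrm{TV}(\kappa)$. Let $H^*$ be the right-continuous version of the limit, with the value at $T$ retained. By the Helly–Bray theorem, $H^*$ is a long-only strategy and $X_T(\theta,H^n)\to X_T(\theta,H^*)$ for all $\theta\in\Theta^c$. Finally, (13), uniform integrability and Fatou's lemma give
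$$EU(X_T(\theta,H^*))\ge E\big[\limsup_nU(\tilde X^n)\big]\ge\lim_nu_n=u^\lambda .\qquad∎$$

In the long run one can also allow leverage and anticipating perturbations. We use the following result of Gerhold, Guasoni, Muhle-Karbe and Schachermayer [13, Theorems 2.2 and 2.3].

Let $\mu>0$, $\gamma\ne1$, $\mu\ne\gamma\sigma^2$, and let $\lambda$ be small. There is a number $\zeta>0$ of order $\lambda^{1/3}$, determined there by a scalar equation, with the following properties. Put $\pi_\pm=(\mu\pm\zeta)/(\gamma\sigma^2)$. With costs, the rate $\liminf_{T\to\infty}T^{-1}\log U^{-1}(EU(\cdot))$ is maximized by trading minimally so that the risky weight is at least $\pi_-$ at the ask and at most $\pi_+$ at the bid. The maximal rate is
$$r^\lambda=\frac{\mu^2-\zeta^2}{2\gamma\sigma^2}.$$
Moreover, some continuous frictionless price within the spread has the same maximal rate.

Let $\Theta^{\rm all}$ index all continuous processes on $[0,\infty)$ that satisfy (2), adapted or not. This corresponds to the ordinary $\infty$-Wasserstein ball.

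**Theorem 5.2.** *Let $\mu>0$, $\gamma\neq1$, $\mu\ne\gamma\sigma^2$, and let $\lambda$ be small. Over all strategies with nonnegative wealth,*
$$\max_H\ \liminf_{T\to\infty}\frac1T\log U^{-1}\Big(\inf_{\theta\in\Theta^{\rm all}}EU(X_T(\theta,H))\Big)=r^\lambda .$$
*The maximum is attained by keeping the observed risky weight in $[\pi_-,\pi_+]$ with minimal trading.*

*Proof.* The frictionless price from [13] gives the upper bound. For the lower bound, we compare the stated strategy path by path with the optimal policy under costs.

For small $\lambda$, both $\pi_\pm$ are positive and lie on the same side of 1. Let $c'$ and $c$ be the cash accounts of the two policies, in that order, and let $\kappa'$ and $\kappa$ be their values of $\log|h/c|$. Put $z_\pm=\log|\pi_\pm/(1-\pi_\pm)|$ and $p=\log S^\theta$.

After the initial trade, self-financing reads $d\log|c|=-\pi\,d\kappa$, where $\pi$ is the weight at the execution price. Both policies buy at weight $\pi_-$ and sell at weight $\pi_+$. Both therefore satisfy

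$$d\log|c|=-\tfrac12(\pi_++\pi_-)\,d\kappa\pm\tfrac12(\pi_+-\pi_-)\,|d\kappa|,\tag{14}$$

with the plus sign if $\pi_+<1$ and the minus sign if $\pi_->1$.

Suppose $\pi_+<1$. Then $Y+\kappa$ is reflected in $[z_-,z_++\varepsilon]$. Since $p+\kappa'\in[z_-,z_+]$, the path $Y+\kappa'$ stays in $[z_-,z_++\varepsilon]$ too. Lemma 7.1 gives $\mathrm{TV}_t(\kappa)\le\mathrm{TV}_t(\kappa')+C$.

Suppose $\pi_->1$. Then $p+\kappa'$ is reflected in $[z_+,z_-]$. Since $Y+\kappa\in[z_++\varepsilon,z_-]$, the path $p+\kappa$ stays in $[z_+,z_-]$ too. Lemma 7.1 gives $\mathrm{TV}_t(\kappa')\le\mathrm{TV}_t(\kappa)+C$.

In both cases $|\kappa-\kappa'|$ is bounded. So (14) gives $|c'_t|\ge|c_t|/C$, with $C$ independent of $t$, $\omega$ and $\theta$. The weights stay away from 1, so wealth is comparable to the absolute value of the cash account. Hence $X_t(\theta,H)$ is at least a fixed positive multiple of the optimal liquidation value under costs, whose rate is $r^\lambda$. ∎

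## 6 Conclusions

Under Assumptions 2.3 and 2.4, a long-only investor loses exactly as much from not knowing where the price sits in a band as from paying that band as a spread. Results on $u^\lambda$ thereby become results on the robust value. An example is the double obstacle description in [10], which also contains the continuous-time counterpart of the monotone boundaries in (12).

We have proved that the supremum in (3) is attained only in the setting of Theorem 5.1. Elsewhere we provide a worst-case model and an explicit maximizing sequence. We do not know whether (1) holds at a finite horizon in the leveraged Black–Scholes model. Several risky assets and other utility functions are not treated.

## 7 Appendix

**Lemma 7.1.** *Let $\kappa$ and $\tilde\kappa$ stay in the same moving interval. Suppose that $\kappa$ increases only to the lower end of the interval and decreases only to the upper end. Assume either that time is discrete or that both paths are continuous and of finite variation. Then*
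$$\mathrm{TV}_t(\kappa)\le\mathrm{TV}_t(\tilde\kappa)+|\kappa_0-\tilde\kappa_0|.$$

*Proof.* In discrete time, $\kappa_k$ lies between $\kappa_{k-1}$ and $\tilde\kappa_k$. Thus
$$|\kappa_k-\kappa_{k-1}|+|\tilde\kappa_k-\kappa_k|\le|\tilde\kappa_k-\tilde\kappa_{k-1}|+|\tilde\kappa_{k-1}-\kappa_{k-1}|,$$
and we sum over $k$.

In continuous time, $\kappa$ moves only towards $\tilde\kappa$ on $\{\kappa\ne\tilde\kappa\}$, while $d\kappa=d\tilde\kappa$ on $\{\kappa=\tilde\kappa\}$. Hence $d|\kappa-\tilde\kappa|\le|d\tilde\kappa|-|d\kappa|$, and we integrate. ∎
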